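# A Short Proof of the Dynamic Lagrange Multiplier Theorem for Non-concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a non-concave utility in the Black–Scholes market, Liu, Schied and Shen (2026) identified the Lagrange multiplier of the budget constraint with both the conjugate dual point and the wealth derivative of the value function. They also showed that, along the optimal wealth process, it is proportional to the pricing kernel. Their proof uses tempered distributions and viscosity solutions. We deduce both statements, under fewer hypotheses, from a single inequality, which describes an investor who may buy her initial capital at a fixed price. The argument solves no concavified problem, differentiates no dual function, and needs no prior concavity or regularity of the value function.

## 1. Introduction

An investor with initial capital $x_0$, horizon $T$ and utility $U$ faces the problem of Merton (1969, 1971),

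$$
\sup_{X\in\mathcal A(0,x_0)}\mathbb E[U(X_T)], \tag{1.1}
$$

where $\mathcal A(t,x)$ is the set of admissible wealth processes that start from $x$ at time $t$.

There are two classical ways to solve it. Dynamic programming studies the value function $u(t,x)$. The martingale method of Pliska (1986), Karatzas et al. (1987) and Cox and Huang (1989) prices terminal wealth with the kernel $\xi$ and attaches a multiplier $\mathcal Y(t,x)$ to the budget constraint. For smooth, strictly concave $U$, the two are linked by differentiating the dual value function and returning to $u$ by convex conjugacy; see Chapter 3 of Karatzas and Shreve (1998).

Prospect theory (Kahneman and Tversky, 1979) and option compensation (Carpenter, 2000) lead to utilities outside that class. For nonsmooth concave utilities, Bian et al. (2011) construct a smooth candidate for $u$ from the dual equation, using the strong maximum principle and the implicit function theorem. Reichlin (2013) relates non-concave problems to their concavifications. Bichuch and Sturm (2014) combine concavification with nonsmooth duality to treat convex incentive schemes.

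Liu, Schied and Shen (2026, Theorem 4.3) allow $U$ to be both non-concave and discontinuous. With $\lambda$ denoting the conjugate dual point of $u$ and $X^*$ the optimal wealth, their theorem states that

$$
\mathcal Y(t,x)=\lambda(t,x)=\frac{\partial u}{\partial x}(t,x),\qquad \lambda(t,X_t^*)=\lambda(0,x_0)\,\xi_t .
$$

Their proof describes the set where $U$ differs from its concave envelope, differentiates the discontinuous optimal payoff as a distribution, and obtains strict concavity of $u$ from the dynamic programming principle and a viscosity argument.

We give a shorter proof. Suppose that the investor may choose her initial capital and pays $y$ units of utility for each unit. This problem has exactly one solution, which can be found state by state (Proposition 5.1). Comparing its solutions at two prices traps the difference quotient of $u$ between those prices, which gives the first identity. Evaluating one solution at time $t$ gives the second. Besides the tools just listed, this removes the concavification, dual differentiation and biconjugation steps of the usual duality route. From stochastic calculus we need only the budget inequality and martingale representation.

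The ingredients are classical, and our contribution is to show that they suffice. State-by-state maximization is the basis of the martingale method. Fixing the price of wealth in utility units is the profit-function viewpoint of Browning et al. (1985). The two-sided comparison is familiar from Myerson (1981) and from envelope theorems such as those of Milgrom and Segal (2002). The role of an atomless pricing kernel appears in Reichlin (2013) and Bichuch and Sturm (2014), and the lognormal moment bound is noted in Remark 2 of Liu et al. (2026).

Sections 2 and 3 set up the problem, Section 4 states the theorem, and Section 5 contains the whole proof. Section 6 gives an example. The appendix compares conventions on admissibility and domains.

## 2. Model and Problem

Let $W$ be a $d$-dimensional Brownian motion for a filtration $(\mathcal F_t)_{0\le t\le T}$ satisfying the usual conditions. The interest rate $r$, the drift vector $\mu$ and the invertible volatility matrix $\sigma$ are constant. Put

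$$
\theta=\sigma^{-1}(\mu-r\mathbf 1),\qquad \xi_t=e^{-(r+|\theta|^2/2)t-\theta^\top W_t},\qquad Z_{t,s}=\xi_s/\xi_t .
$$

We assume $\theta\ne0$. This is implicit in Liu et al. (2026), who divide by $|\theta|$, and it cannot be dropped (Section 6). For $t<T$, the variable $Z_{t,T}$ is independent of $\mathcal F_t$ and lognormal. It therefore has moments of all real orders, has no atoms, and charges every open interval in $(0,\infty)$.

A wealth process on $[t,T]$ solves

$$
dX_s=(rX_s+\pi_s^\top\sigma\theta)\,ds+\pi_s^\top\sigma\,dW_s,\qquad X_t=x,
$$

where $\pi$ is progressively measurable and $\int_t^T|\pi_s|^2ds<\infty$ a.s. By Itô's product rule, this equation is equivalent to

$$
Z_{t,s}X_s=x+\int_t^s Z_{t,q}\,(\sigma^\top\pi_q-X_q\theta)^\top dW_q . \tag{2.1}
$$

**Assumption 1.** The function $U:\mathbb R\to\mathbb R\cup\{-\infty\}$ is upper semicontinuous, and $\operatorname{dom}U=\{U>-\infty\}$ equals $[L,\infty)$ or $(L,\infty)$ for some $L\in\mathbb R$. Moreover, $U(x)\to\infty$ as $x\to\infty$, and $U(x)\le Ax+B$ for some constants $A,B$.

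Let $\mathcal A(t,x)$ consist of the wealth processes that start from $x$ at time $t$, are bounded below by a constant, and end in $\operatorname{dom}U$. For such a process, the local martingale (2.1) is bounded below by a multiple of the integrable variable $\sup_sZ_{t,s}$. It is thus a supermartingale, and we have the budget inequality

$$
\mathbb E[Z_{t,T}X_T]\le x,\quad\text{with equality only if }(Z_{t,s}X_s)_s\text{ is a martingale.} \tag{2.2}
$$

Set $L_t=Le^{-r(T-t)}$ and $\mathcal D_t=(L_t,\infty)$. The value function is

$$
u(t,x)=\sup_{X\in\mathcal A(t,x)}\mathbb E[U(X_T)],\qquad t<T,\ x\in\mathcal D_t .
$$

Section 5 shows that these expectations are well defined and that $u$ is finite.

## 3. Preliminary Analysis

Define

$$
V(y)=\sup_{x\in\operatorname{dom}U}\{U(x)-xy\}\quad(y>0),\qquad U^{**}(x)=\inf_{y>0}\{V(y)+xy\}.
$$

Assumption 1 forces $A>0$ and $V(A)\le B$. Hence $U^{**}$ is concave and $U(x)\le U^{**}(x)\le Ax+B$. Its right derivative $p$ is nonincreasing on $\operatorname{dom}U$. On $(L,\infty)$, $p$ is finite and right-continuous, and it is strictly positive because $U^{**}(x)\to\infty$.

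**Assumption 2.** $p(x)\to0$ as $x\to\infty$.

The function $I(y)=\inf\{x\in\operatorname{dom}U:p(x)\le y\}$, $y>0$, is then nonincreasing with values in $[L,\infty)$. Right-continuity of $p$ gives

$$
I(y)\le a\iff p(a)\le y\qquad(a>L,\ y>0). \tag{3.1}
$$

In particular, $I(0+)=\infty$ and $I(\infty)=L$.

**Assumption 3.** There are $C_0,M,\delta>0$ such that $I(y)\le C_0y^{-M}$ for $0<y<\delta$.

Since $I$ is nonincreasing and bounded below, there is a constant $C$ with

$$
|I(y)|\le C(1+y^{-M})\qquad(y>0). \tag{3.2}
$$

Assumptions 1–3 are in force from now on. Each is contained in the assumption with the same number in Liu et al. (2026). We do not need their monotonicity and differentiability conditions on $U$, or their conditions on $U^{**}$ near $L$.

**Lemma 3.1.** *If $I$ is continuous at $y$, then $I(y)$ is the unique maximizer of $a\mapsto U(a)-ya$.*

The budget function and the Lagrange multiplier are

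$$
g(t,y)=\mathbb E[Z_{t,T}I(yZ_{t,T})],\qquad \mathcal Y(t,x)=\inf\{y>0:g(t,y)\le x\}.
$$

Note that $g(T,\cdot)=I$.

**Lemma 3.2.** *For $t<T$, the function $g(t,\cdot)$ is a continuous, strictly decreasing bijection from $(0,\infty)$ onto $\mathcal D_t$. Consequently, on $\mathcal D_t$ the function $\mathcal Y(t,\cdot)$ is its inverse and is continuous.*

## 4. Main Results

**Definition 4.1.** For $t<T$ and a nonempty open interval $D\subset\mathcal D_t$, the conjugate function and the conjugate dual point are

$$
v_D(t,y)=\sup_{x\in D}\{u(t,x)-xy\}\quad(y>0),\qquad
\lambda_D(t,x)=\operatorname*{arg\,min}_{y>0}\{v_D(t,y)+xy\}\quad(x\in D).
$$

We omit the subscript when $D=\mathcal D_t$.

Liu et al. (2026) use $D=\mathcal D_U:=(\max\{L,Le^{-rT}\},\infty)$. This interval is contained in every $\mathcal D_t$ and coincides with it when $rL=0$.

**Theorem 4.2.** *Under Assumptions 1–3, the following hold.*

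*(i) Let $t\in[0,T)$. The function $u(t,\cdot)$ is finite and continuously differentiable on $\mathcal D_t$. For every open interval $D\subset\mathcal D_t$ and every $x\in D$, the minimizer $\lambda_D(t,x)$ exists, is unique, and satisfies*

$$
\mathcal Y(t,x)=\lambda_D(t,x)=\frac{\partial u}{\partial x}(t,x).
$$

*(ii) For $x_0\in\mathcal D_0$, Problem (1.1) has a unique optimal wealth process $X^*$. For every $t\in[0,T)$, almost surely, $X_t^*\in\mathcal D_t$ and*

$$
\lambda(t,X_t^*)=\lambda(0,x_0)\,\xi_t .
$$

Part (i) shows that $\lambda$ extends $\lambda_{\mathcal D_U}$. When $rL\ne0$, this extension is needed for (ii) to make sense, because $X_t^*$ then leaves $\mathcal D_U$ with positive probability.

**Remark 4.3.** Liu et al. (2026) solve the static problem under the budget constraint, and treat it as equivalent to the dynamic problem with $X_s\in\operatorname{dom}U$ for all $s$. Theorem 4.2 always covers the static formulation. It covers the pathwise constraint when $rL\le0$. When $rL>0$, the two formulations differ and the statement is false for the pathwise one. These facts are checked in the appendix.

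Strict concavity of $u$ and the conjugacy formulas, which are steps in the original proof, now follow as consequences.

**Corollary 4.4.** *For $t<T$, the function $u(t,\cdot)$ is strictly increasing and strictly concave. If $g(t,y)\in D$, then the supremum defining $v_D(t,y)$ is attained only at $g(t,y)$ and equals $\mathbb E[V(yZ_{t,T})]$.*

## 5. Main Proofs

### 5.1. Proofs of Lemmas 3.1–3.2

*Proof of Lemma 3.1.* The function $U(a)-ya$ is upper semicontinuous on $[L,\infty)$. It tends to $-\infty$ as $a\to\infty$, since $U\le U^{**}$ and $p(\infty)=0$. So it has a maximizer. Any maximizer $m$ lies in $\operatorname{dom}U$ and satisfies, for all $a$,

$$
U^{**}(a)\le V(y)+ya=U(m)+y(a-m)\le U^{**}(m)+y(a-m).
$$

By concavity, $p(a)\le y$ for $a>m$, and $p(a)\ge y$ for $L<a<m$. Thus (3.1) gives $I(y)\le m\le I(y')$ whenever $0<y'<y$. Letting $y'\uparrow y$ yields $m=I(y)$. ∎

For the rest of this section, fix $t<T$ and write $Z=Z_{t,T}$. A monotone function has at most countably many discontinuities, and $Z$ has no atoms. Hence, for each $y>0$,

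$$
I\text{ is almost surely continuous at }yZ. \tag{5.1}
$$

*Proof of Lemma 3.2.* For $y\ge\varepsilon>0$, (3.2) bounds $|ZI(yZ)|$ by the integrable variable $C(Z+\varepsilon^{-M}Z^{1-M})$. Dominated convergence and (5.1) show that $g(t,\cdot)$ is finite and continuous, with $g(t,\infty)=L\,\mathbb E[Z]=L_t$. Monotone convergence gives $g(t,0+)=\infty$.

Let $y<y'$ and fix $a>L$. We always have $I(y'Z)\le I(yZ)$. On the event $\{yZ<p(a)\le y'Z\}$, which has positive probability, (3.1) gives $I(y'Z)\le a<I(yZ)$. Therefore $g(t,y')<g(t,y)$. ∎

### 5.2. The Key Inequality

We use the martingale representation theorem in the following form. A martingale adapted to the augmented filtration of a Brownian motion $W$ has a continuous version equal to a constant plus $\int\psi^\top dW$, where $\psi$ is progressively measurable and $\int|\psi|^2ds<\infty$ a.s. (Revuz and Yor, 1999, Chapter V, §3).

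**Proposition 5.1.** *Let $y>0$. The process $X_s^y=g(s,yZ_{t,s})$, $t\le s\le T$, has a version in $\mathcal A(t,g(t,y))$, and $U(X_T^y)$ is integrable. For every $x\in\mathbb R$ and every $X\in\mathcal A(t,x)$,*

$$
\mathbb E[U(X_T)]-yx\ \le\ \mathbb E[U(X_T^y)]-y\,g(t,y), \tag{5.2}
$$

*with equality only if $X=X^y$.*

*Proof.* Put $H=X_T^y=I(yZ)$. By Lemma 3.1 and (5.1), almost surely $H\in\operatorname{dom}U$ and

$$
U(a)-yZa\le U(H)-yZH\quad\text{for all }a,\text{ with equality only at }a=H. \tag{5.3}
$$

Both $H$ and $ZH$ are integrable by (3.2). Taking a constant $a>L$ in (5.3) gives an integrable lower bound for $U(H)$, and $AH+B$ is an integrable upper bound.

Since $Z_{s,T}$ is independent of $\mathcal F_s$, we have $Z_{t,s}X_s^y=\mathbb E[ZH\mid\mathcal F_s]$. This martingale is adapted to the increments of $W$ after time $t$, so it has the form $g(t,y)+\int_t^s\psi^\top dW$. Hence (2.1) holds for $X^y$ with

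$$
\pi_s=(\sigma^\top)^{-1}\big(\psi_s/Z_{t,s}+X_s^y\theta\big),
$$

and $\int_t^T|\pi_s|^2ds<\infty$ by continuity of paths. As $X_s^y\ge L_s$, the process $X^y$ is admissible.

Now let $X\in\mathcal A(t,x)$ and take $a=X_T$ in (5.3). This shows that $U(X_T)^+$ is integrable. Together with (2.2), it gives

$$
\mathbb E[U(X_T)]-yx\ \le\ \mathbb E[U(X_T)-yZX_T]\ \le\ \mathbb E[U(H)-yZH],
$$

which is (5.2). If equality holds, the first step makes $Z_{t,s}X_s$ a martingale, and the second gives $X_T=H$ a.s. Then $Z_{t,s}X_s=\mathbb E[ZH\mid\mathcal F_s]$, so $X=X^y$. ∎

### 5.3. Proofs of Theorem 4.2 and Corollary 4.4

*Proof of Theorem 4.2.* (i) We suppress the argument $t$. Let $x\in\mathcal D_t$. By Lemma 3.2, the process $X^{\mathcal Y(x)}$ starts from $x$. Applying (5.2) to competitors that also start from $x$ shows that it is the unique optimizer and that $u(x)$ is finite. Applying (5.2) to competitors that start from another point $x'\in\mathcal D_t$ gives

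$$
u(x')-u(x)\le\mathcal Y(x)\,(x'-x). \tag{5.4}
$$

Exchanging $x$ and $x'$, we obtain

$$
\mathcal Y(x')\,(x'-x)\ \le\ u(x')-u(x)\ \le\ \mathcal Y(x)\,(x'-x).
$$

Since $\mathcal Y$ is continuous, $u'(x)$ exists and equals $\mathcal Y(x)$.

Next let $x\in D$. By definition, $v_D(y)+xy\ge u(x)$ for all $y>0$, with equality exactly when $x$ maximizes $x'\mapsto u(x')-yx'$ on $D$. By (5.4), this happens for $y=\mathcal Y(x)$. Since $D$ is open, it can happen only for $y=u'(x)$. Thus $\mathcal Y(x)$ is the unique minimizer $\lambda_D(x)$.

(ii) Put $y_0=\mathcal Y(0,x_0)=\lambda(0,x_0)$. The first paragraph, used with initial time $0$, shows that the unique optimal wealth process is $X_t^*=g(t,y_0\xi_t)$. For $t<T$ this value lies in $\mathcal D_t$, and $\lambda(t,\cdot)=\mathcal Y(t,\cdot)$ is the inverse of $g(t,\cdot)$. Hence $\lambda(t,X_t^*)=y_0\xi_t$. ∎

*Proof of Corollary 4.4.* The derivative $\mathcal Y(t,\cdot)$ of $u(t,\cdot)$ is positive and strictly decreasing, and it equals $y$ only at $g(t,y)$. This proves all claims except the value of the supremum. That value is $\mathbb E[U(H)-yZH]$ with $H=I(yZ)$, which equals $\mathbb E[V(yZ)]$ by (5.3). ∎

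## 6. Example and Economic Interpretation

Consider the staircase utility $U(x)=\sum_{1\le k\le x}1/k$ on $[0,\infty)$, where $k$ runs over the integers. Its envelope $U^{**}$ interpolates it linearly between the integers, and

$$
I(y)=\#\{k\ge1:ky<1\}\le1/y .
$$

So Assumptions 1–3 hold, although $U$ and $I$ both have infinitely many jumps. Put $\tau=T-t$, $\nu=|\theta|\sqrt\tau$ and $d_k=(r\tau+\nu^2/2-\log(ky))/\nu$. With $\Phi$ the standard normal distribution function,

$$
g(t,y)=e^{-r\tau}\sum_{k\ge1}\Phi(d_k-\nu),\qquad u(t,g(t,y))=\sum_{k\ge1}\frac{\Phi(d_k)}{k}.
$$

The terms and their $y$-derivatives decay faster than any power of $k$, locally uniformly in $y$, so both series may be differentiated termwise. The identity $\Phi'(d_k)/k=ye^{-r\tau}\Phi'(d_k-\nu)$ then gives $\frac{d}{dy}u(t,g(t,y))=y\,\frac{\partial g}{\partial y}(t,y)$, in agreement with Theorem 4.2.

Here marginal utility vanishes wherever it exists, yet the shadow price of wealth is positive and continuous. Extra capital is valuable because it raises the probability of reaching each step.

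The example also shows why $\theta\ne0$ is needed. Take $r=0$, $\theta=0$ and the utility $U^{**}$, which again satisfies Assumptions 1–3. Jensen's inequality and (2.2) show that holding cash is optimal. Thus $u(t,\cdot)=U^{**}$, which has a kink at every positive integer.

## Appendix. Auxiliary Proofs

We verify Remark 4.3 and the preceding claim about $\mathcal D_U$. Nothing here is used in Section 5.

**The static problem.** Inequality (5.2), and the conclusion $X_T=H$ in the case of equality, use only that $X_T\in\operatorname{dom}U$ and $\mathbb E[Z_{t,T}X_T]\le x$. Maximizing over all $\mathcal F_T$-measurable variables with these two properties therefore gives the same value $u(t,x)$ and the same unique optimal payoff.

**The pathwise constraint when $rL\le0$.** A wealth process that stays in $\operatorname{dom}U$ belongs to $\mathcal A(t,x)$, so it suffices to show that $X^y$ stays there. The continuous nonnegative martingale $Z_{t,s}(X_s^y-L_s)$ is a.s. positive at each fixed $s<T$, by Lemma 3.2. Such a martingale remains at zero once it reaches zero, so it is a.s. positive on all of $[t,T)$. Since $rL\le0$, we get $X_s^y>L_s\ge L$ for all $s<T$. Finally, $X_T^y\in\operatorname{dom}U$ by Proposition 5.1.

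**The domain when $rL\ne0$.** Let $0<t<T$, so that $L_t<\max\{L,Le^{-rT}\}$. In any formulation, the identities $\lambda=\mathcal Y$ and $\lambda(t,X_t^*)=y_0\xi_t$ force $X_t^*=g(t,y_0\xi_t)$. By Lemma 3.2, this variable charges every open subinterval of $(L_t,\infty)$. It therefore lies outside $\mathcal D_U$ with positive probability. If $rL>0$, then $L_t<L$, so it also lies below $L$ with positive probability, which the pathwise constraint forbids. ∎
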